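# Instance-Optimal Last-Iterate Convergence for Zero-Sum Games with Bandit Feedback and Opponent Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who learn a $d\times d$ zero-sum game from noisy payoffs can stay near equilibrium in every round if they see each other's actions. Hait et al. (2026) proved a last-iterate duality gap of $\tilde O(d^2/\sqrt t)$, and Zhang (2026) improved it to $\tilde O(\sqrt{d/t})$, which is minimax optimal up to logarithms. Both bounds treat all games alike. What is the best rate for the game actually being played?

We give an algorithm whose high-probability bound replaces $\sqrt d$ by the Tsallis entropy of the game's approximate equilibria. The bound improves both earlier ones in the worst case. Its leading term is $\tilde O(\sqrt{k/t})$ when only $k$ actions appear in equilibria, and it is $\tilde O(1/t)$ when there is a strict pure equilibrium.

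We also determine the exact asymptotic constant. If the equilibrium is unique, the algorithm's gap is at most $(\mathcal C(A)+o(1))\sqrt{2\log\log t/t}$, where $\mathcal C(A)$ is the value of an explicit transportation problem. Under binary payoffs, no algorithm improves this constant on a set of games of positive measure.

## 1 Introduction

A learning dynamic has last-iterate convergence when the strategies used in each round, and not only their averages, approach a Nash equilibrium. This is demanding under bandit feedback, because all exploration must be done by strategies that are already hard to exploit.

Hait et al. (2026) studied the problem when players also observe the opponent's action, as they do in self-play and preference learning. Let

$$\ell_t=\log\big(d\log(et)/\delta\big).$$

Their main theorem bounds the duality gap by $O(d^2\sqrt{\ell_t/t})$ in all rounds, with probability $1-\delta$. Zhang (2026) then obtained $O(\sqrt{d/t}\,\log^{3/2}(dt/\delta))$, matching the $\Omega(\sqrt{d/t})$ bandit lower bound up to logarithms.

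That lower bound comes from instances in which every action is nearly optimal. A large game may instead have only a few competitive actions, and its equilibrium may use those very unevenly. This leads to our question: *which property of a game determines its last-iterate rate, and can one algorithm attain that rate without knowing the game?*

**Contribution.** For a strategy pair $z=(x,y)$, define

$$\mathcal H(z)=\sum_i\sqrt{x_i(1-x_i)}+\sum_j\sqrt{y_j(1-y_j)}.$$

Up to universal constants, this is the $\frac12$-Tsallis entropy of the pair. It vanishes on pure pairs and is at most $2\sqrt{d-1}$. Let $\mathcal H_A(\varepsilon)$ be its maximum over pairs with duality gap at most $\varepsilon$ in the game $A$. We prove three results in the model of Hait et al.

1. **An adaptive finite-time bound** (Theorem 4.1). In every game, the gap stays below $\varepsilon$ after $\tilde O(\mathcal H_A(\varepsilon)^2/\varepsilon^2)$ rounds. This needs only $O(d)$ time per round.
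2. **An exact constant** (Theorem 4.5). One additional step preserves that bound and gives $\limsup_t \mathrm{DGap}(z_t)/\sqrt{2\log\log t/t}\le\mathcal C(A)$ whenever the equilibrium is unique.
3. **A matching lower bound** (Theorem 4.6). Under binary payoffs, every algorithm has $\limsup$ at least $\mathcal C(A)$, almost surely, in almost every game. In particular, the $\sqrt{\log\log t}$ factor in the bound of Hait et al. is necessary.

In the table, $\Gamma$ is the sum of the inverse suboptimality gaps of the remaining actions (see Corollary 4.2).

| Result | Games | Duality gap in round $t$ |
|---|---|---|
| Hait et al. (2026) | all | $O(d^2\sqrt{\ell_t/t})$ |
| Zhang (2026) | all | $O(\sqrt{d\log^3(dt/\delta)/t})$ |
| Corollary 4.2 | all | $O(\sqrt{d\,\ell_t\log d/t})$ |
| Corollary 4.2 | $k$ competitive actions | $O(\sqrt{k\,\ell_t\log d/t}+\Gamma\ell_t\log d/t)$ |
| Corollary 4.2 | strict pure equilibrium | $O(\Gamma\ell_t\log d/t)$ |
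| Theorems 4.5 and 4.6 | almost all | $(\mathcal C(A)+o(1))\sqrt{2\log\log t/t}$, with the optimal constant |

**Related work.** We discuss only bandit feedback.

**Regret and average-iterate convergence.** Low regret implies convergence of the average strategies (Freund and Schapire, 1999). For dueling bandits, Balsubramani et al. (2016) obtained regret governed by the support size of the equilibrium. Ito et al. (2025) analyzed self-play with Tsallis-INF (Zimmert and Seldin, 2021) and bounded expected regret in terms of support sizes, inverse gaps and the Tsallis entropy of equilibria. Our complexity measure and the form of Corollary 4.2 follow theirs. The difference is that our bounds hold for every played pair. Maiti et al. (2023) studied instance-dependent sample complexity, where the sampling strategies need not be near equilibrium.

**Last-iterate convergence.** Without opponent actions, Cai et al. (2023, 2025) and Fiegel et al. (2025, 2026) proved rates slower than $t^{-1/2}$. For games whose unique equilibrium is pure, Ito et al. (2025) bounded the expected Bregman divergence of the current iterate. Their bound yields a game-dependent $\tilde O(1/t)$ gap at a fixed round with constant probability, and it does not use opponent actions. Our $1/t$ bound uses them and holds in all rounds at once with high probability. Abe et al. (2026) analyzed Thompson sampling for zero-sum games under Gaussian feedback. The closest works are Hait et al. (2026) and Zhang (2026), and Section 4 states what we take from each.

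## 2 Preliminaries

**General notations.** Let $d\ge2$. The row actions $\mathcal K_1$ and the column actions $\mathcal K_2$ are disjoint sets of size $d$. A *profile* $z=(x,y)\in\Delta_d\times\Delta_d$ is a vector indexed by $\mathcal K_1\cup\mathcal K_2$, and $z^P$ is the block of player $P\in\{1,2\}$. A vector on one block is extended by zero to the other. We write $e_{ij}=(e_i,e_j)$ for a pure profile and $\|\cdot\|_\infty$ for the largest absolute entry. We also set

$$h(v)=\sqrt{(1-v)/v},\qquad \beta_t=\sqrt{2\log\log t/t}\quad(t\ge16).$$

**Two-player zero-sum games.** The row player minimizes $x^\top Ay$ and the column player maximizes it, where $A\in[-1,1]^{d\times d}$. Define

$$G_A(z,z')=x^\top Ay'-x'^\top Ay,\qquad \mathrm{DGap}_A(z)=\max_{i,j}G_A(z,e_{ij})\in[0,2].$$

We omit the subscript for the true game. The form $G$ is bilinear and skew-symmetric. The gap is convex in $z$, is $2$-Lipschitz in $A$, and vanishes exactly at equilibria.

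Given an equilibrium $z^*=(x^*,y^*)$, the *suboptimality gaps* of the actions are

$$g_i=(Ay^*)_i-\mathrm{val}(A),\qquad g_j=\mathrm{val}(A)-(A^\top x^*)_j.$$

By strict complementarity (Goldman and Tucker, 1956), some equilibrium has $g_k>0$ for every action $k$ outside its support. A unique equilibrium therefore has this property.

**Learning protocol.** In round $t$, the players choose a profile $z_t=(x_t,y_t)$ and independently draw $i_t\sim x_t$ and $j_t\sim y_t$. Both observe $(i_t,j_t)$ and a payoff $r_t\in[-1,1]$ whose mean, given the past and the actions, is $A_{i_tj_t}$. Payoffs are *binary* if $r_t\in\{-1,1\}$.

**Complexity measures.** The finite-time bound uses $\mathcal H_A(\varepsilon)=\max\{\mathcal H(z):\mathrm{DGap}_A(z)\le\varepsilon\}$.

For the asymptotic constant, suppose that $A$ has a unique equilibrium $z^*$, with supports $I$ and $J$. For $(i,j)\in I\times J$, let

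$$\Xi^{ij}_{kl}=\frac{\mathbf 1\{l=j\}}{y^*_j}-\frac{\mathbf 1\{k=i\}}{x^*_i},\qquad \omega_{ij}^2=\sum_{k\in I,\,l\in J}x_k^*y_l^*(1-A_{kl}^2)(\Xi^{ij}_{kl})^2 .$$

Under binary payoffs, $\omega_{ij}^2/t$ is the asymptotic variance of the empirical estimate of $G(z^*,e_{ij})$ after $t$ plays of $z^*$. Define

$$\mathcal C(A)=\max_{\nu}\sum_{i,j}\nu_{ij}\omega_{ij}=\min\big\{\langle z^*,\phi\rangle:\ \phi_i+\phi_j\ge\omega_{ij}\text{ on }I\times J\big\}.\tag{1}$$

Here $\nu$ ranges over distributions on $I\times J$ with marginals $x^*$ and $y^*$. The second equality is linear programming duality.

**Lemma 2.1.**

(a) $\mathcal H\le2\sqrt{d-1}$. The function $\mathcal H_A(\varepsilon)/\sqrt\varepsilon$ is nonincreasing, and $\mathcal H_A(\varepsilon)^2\ge\varepsilon d$ for $\varepsilon\in(0,2]$.

(b) Lebesgue-almost every game has a unique equilibrium. For every game with a unique equilibrium,

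$$\sqrt{(1-\|A\|_\infty^2)/2}\;\mathcal H(z^*)\le\mathcal C(A)\le\min\Big\{\mathcal H(z^*),\sqrt{|I|+|J|-2}\Big\}.$$

The essential supremum of $\mathcal C$ is $\sqrt{2(d-1)}$.

All proofs are in the appendix.

## 3 The Challenges: Why Worst-Case Approaches Do Not Adapt

This section is motivation, and no proof relies on it.

**Paying for every action.** The log-barrier of Hait et al. gives a bad action a probability inversely proportional to its gap. Each action then costs about the same, however bad it is. Zhang controls variance through a sum of ratios $\sum_kp_k/q_k$ between an auxiliary strategy $p$ and the played strategy $q$. This sum is $d$ even when $p=q$. An adaptive method has to sample bad actions far less often, and so has to tolerate much larger errors in their estimated payoffs.

**Discarding actions.** One might identify the equilibrium support first and then solve the smaller game. This can take arbitrarily long, since gaps and equilibrium probabilities can be arbitrarily small. In the meantime, an action that does badly against the current profile may exploit the next one.

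**Playing the empirical equilibrium.** Even with the support known, the empirical equilibrium is exposed to the largest error $\max_{i,j}\omega_{ij}$, which is set by the rarest action. It is better to leave a wider margin against deviations whose payoffs are poorly known. The dual variables $\phi$ in (1) are the cheapest margins that cover all the errors.

## 4 Our Algorithm and Analysis

The algorithm maintains a profile that has a margin against each action it rarely plays.

**Definition.** Let $a$ be a profile with positive coordinates and let $\theta,\rho>0$. The triple $(a,\theta,\rho)$ is a *certificate* for $A$ if

$$G_A(a,e_{ij})+\theta h(a_i)+\theta h(a_j)\le\rho\qquad\text{for all }i,j.\tag{2}$$

We call $a$ the *anchor*. Algorithm 1 turns one certificate into the next. Throughout, $R=5000$, and $\mathrm{clip}$ is the projection onto $[-1,1]$.

---

**Algorithm 1: Refine$(a,\theta,\rho,L)$**

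Set

$$\Lambda=\log\Big(e+\frac\rho\theta\Big),\quad n=\Big\lceil\frac{10^{10}R^2L\Lambda}{\theta^2}\Big\rceil,\quad \eta=\frac7{8n},\quad D=\Big(\frac{R\rho}\theta\Big)^2,\quad\lambda=\frac{96L}\rho,\quad\kappa=64D\lambda\eta.\tag{3}$$

For each action $k$, let $\sigma_k=\theta h(a_k)$ and $\alpha_k=(1+\sigma_k/(R\rho))^{-1}$. Let $\mathcal L=\{k:a_k\le1/2\}$.

Give player $P$ the $d+1$ experts

$$\mathcal V_P=\{a^P\}\cup\{a^P+\alpha_k(e_k-a^P):k\in\mathcal K_P\},$$

with uniform initial weights $\pi_1$. Set $w_1=a/8$.

For $\tau=1,\dots,n$:

1. Play $q_\tau=w_\tau/W_\tau$, where $W_\tau=\frac18+(\tau-1)\eta$. Observe $(i,j,r)$.
2. Form the auxiliary profile $p_\tau$, with blocks $p_\tau^P=\sum_{v\in\mathcal V_P}\pi_\tau(v)\,v$.
3. Set $b_{\tau,k}=\mathbf 1\{k\in\mathcal L\}/\sqrt{w_{\tau,k}}$ and $c_{\tau,k}=\kappa p_{\tau,k}/w_{\tau,k}-\theta b_{\tau,k}$.
4. Compute the scaled loss estimates
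$$X_\tau(v)=\lambda\eta r\,\frac{(v_i-a_i)\,p_{\tau,j}}{q_{\tau,i}\,q_{\tau,j}}\quad(v\in\mathcal V_1),\qquad X_\tau(v)=-\lambda\eta r\,\frac{p_{\tau,i}\,(v_j-a_j)}{q_{\tau,i}\,q_{\tau,j}}\quad(v\in\mathcal V_2).$$
5. For each player, update $\pi_{\tau+1}(v)\propto\pi_\tau(v)\exp\big(-\mathrm{clip}(X_\tau(v))-\lambda\eta\langle v,c_\tau\rangle\big)$.
6. Set $w_{\tau+1}=w_\tau+\eta p_\tau$.

Return the profile $w_{n+1}$.

---

Algorithm 2 runs Refine in epochs. It has an optional *shortcut*, needed only for the exact constant. The shortcut uses nested confidence sets $\mathcal A_t$ of matrices, built from the first $t$ observations and defined in Appendix B.1.

---

**Algorithm 2: Anchored Hedge**

Input: $\delta\in(0,1)$. Let $a^{(1)}$ be uniform, and set

$$\rho_1=3,\qquad\theta_s=\frac{2^{-s/2}}{32\sqrt d},\qquad L_s=\log\frac{8(d+2)s^2}\delta.$$

For each epoch $s=1,2,\dots$, let $n_s$ be the value of $n$ in (3) for $(\theta_s,\rho_s,L_s)$.

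1. *(Optional shortcut.)* Check whether some positive profile $a'$ makes $(a',\theta_{s+1},\rho_s/4+32\theta_s\mathcal H(a'))$ a certificate for every matrix in the current confidence set. If so, set $a^{(s+1)}=a'$, and in each of the next $n_s$ rounds play
$$z_t\in\operatorname*{argmin}_{z:\ \min_kz_k\ge\theta_s^2/250}\ \max_{B\in\mathcal A_{t-1}}\mathrm{DGap}_B(z).$$
2. If the shortcut was not taken, set $a^{(s+1)}=\text{Refine}(a^{(s)},\theta_s,\rho_s,L_s)$.
3. Set $\rho_{s+1}=\rho_s/4+32\theta_s\mathcal H(a^{(s+1)})$.

---

**Coordination and computation.** Ties are broken by a fixed measurable rule. Each player can then run the algorithm from the common observations, without communication or shared randomness. Each expert mixes $a^P$ with a single action, so a round of Refine takes $O(d)$ time and memory. We make no efficiency claim for the shortcut. Unlike the algorithm of Hait et al., ours changes strategy in every round.

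**Connection to existing algorithms.** Playing the average of auxiliary learners is due to Cai et al. (2025). Zhang (2026) mixed this average with the previous epoch's output, and penalized the ratio of auxiliary to played probabilities to cancel the importance-weighting variance. We use both of those devices. The certificate (2) is modeled on the inequality with negative terms $-\gamma/x_i$ in Hait et al. (2026), which descends from FALCON (Simchi-Levi and Xu, 2022). The clipped estimates are analyzed in the manner of Catoni (2012).

The new ingredients are square-root margins in the *true* game, experts shrunk toward the anchor according to those margins, and a bonus that renews the margins in each epoch.

### 4.1 Main Results and Analysis

**Theorem 4.1.** There is a universal constant $C$ with the following property. For every game $A$ and every $\delta\in(0,1)$, Algorithm 2, with or without the shortcut, guarantees with probability at least $1-\delta$ that for all $t\ge1$ and $\varepsilon\in(0,2]$,

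$$t\ \ge\ C\,\frac{\mathcal H_A(\varepsilon)^2\,\log\big(e+\mathcal H_A(\varepsilon)\big)\,\ell_t}{\varepsilon^2}\quad\Longrightarrow\quad\mathrm{DGap}(z_t)\le\varepsilon.$$

**Corollary 4.2.** On the same event, the following holds for every equilibrium, every set of actions $\mathcal S\supseteq\{k:g_k=0\}$, and every $t\ge1$:

$$\mathrm{DGap}(z_t)=O\Bigg(\sqrt{\frac{(|\mathcal S|-2)\,\ell_t\log d}{t}}+\frac{\ell_t\log d}{t}\sum_{k\notin\mathcal S}\frac1{g_k}\Bigg).$$

Taking all actions for $\mathcal S$ gives the worst-case bound in the table. A strict pure equilibrium allows $|\mathcal S|=2$, which removes the first term. Actions with tiny gaps can always be placed in $\mathcal S$, so they do not inflate the second term.

**Warm-up: where the entropy comes from.** Average (2) over $(i,j)$ drawn from $a$. Since $G(a,a)=0$, this gives $\theta\mathcal H(a)\le\rho$. So an anchor with margins at scale $\theta$ cannot be certified to accuracy better than $\theta\mathcal H(a)$. The next lemma shows that $\tilde O(\theta^{-2})$ rounds reach this limit up to a constant, plus a quarter of the previous error.

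**Lemma 4.3 (One epoch).** Let $(a,\theta,\rho)$ be a certificate for $A$ with $\theta\le1$ and $\rho\le3$, and let $L\ge\log(d+1)$. With probability at least $1-2(d+2)e^{-L}$:

- every profile played by Refine has gap at most $R\rho$;
- its output $a'$ makes $(a',\theta/\sqrt2,\rho/4+32\theta\mathcal H(a'))$ a certificate for $A$.

**Learning against shrunken deviations.** Every expert lies within $\chi^2$-divergence $D$ of the anchor. Hence $D$ takes the place of $d$ in the variance, and $D$ may even be smaller than one. This gives a regret bound over $\mathcal V=\mathrm{conv}\,\mathcal V_1\times\mathrm{conv}\,\mathcal V_2$.

**Lemma 4.4.** Under the hypotheses of Lemma 4.3, with probability at least $1-2(d+2)e^{-L}$, all $0\le m\le n$ and $u\in\mathcal V$ satisfy

$$\eta\sum_{\tau\le m}\big[G(p_\tau,u)+\theta\langle u,b_\tau\rangle\big]\le\frac\rho8+4\theta\Sigma_m,\qquad\text{where }\ \Sigma_m=\sum_{k\in\mathcal L}\sqrt{w_{m+1,k}}.$$

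Passing from a shrunken deviation to $e_{ij}$ adds an error proportional to $\sigma_i+\sigma_j$. The old anchor's margin pays for this error, and the bonus terms $b_\tau$ supply the new margin. This proves Lemma 4.3. The new anchor is itself an approximate equilibrium, so its entropy is bounded by $\mathcal H_A$. Solving the recursion for $\rho_s$ then proves Theorem 4.1.

### 4.2 The Exact Asymptotic Constant

**Theorem 4.5.** Suppose that $A$ has a unique equilibrium. With probability at least $1-\delta$, Algorithm 2 with the shortcut satisfies both the conclusion of Theorem 4.1 and

$$\limsup_{t\to\infty}\frac{\mathrm{DGap}(z_t)}{\sqrt{2\log\log t/t}}\le\mathcal C(A).$$

**Theorem 4.6.** Fix any algorithm for the protocol of Section 2, possibly centralized and randomized, and let payoffs be binary. For Lebesgue-almost every $A\in[-1,1]^{d\times d}$, almost surely,

$$\limsup_{t\to\infty}\frac{\mathrm{DGap}(z_t)}{\sqrt{2\log\log t/t}}\ge\mathcal C(A).$$

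An exceptional set is unavoidable, since an algorithm can hard-code the equilibrium of one game. By Lemma 2.1(b), the best asymptotic envelope common to almost all games is exactly $2\sqrt{(d-1)\log\log t/t}$.

The two theorems use the two sides of (1). The upper bound shifts the empirical game by the optimal margins $\phi$. The lower bound averages over the optimal $\nu$ to find a nearby game in which the played profile is exploitable.

**Scope.** Exact optimality is asymptotic and concerns almost every game. We do not claim that Theorem 4.1 is tight for every game at every finite time, and we do not know whether its factor $\log(e+\mathcal H_A(\varepsilon))$ is needed. The numerical constants were chosen for ease of checking and are too large for practical use. We report no experiments.

## Appendix A. Omitted Proofs for a Single Epoch

Throughout this appendix, the hypotheses of Lemma 4.3 hold. From (3),

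$$\eta\le10^{-10}\theta^2/(R^2L),\qquad\kappa\le10^{-6}\rho/\Lambda.\tag{4}$$

Each block of $w_\tau$ has mass $W_\tau\in[1/8,1]$, and $W_{n+1}=1$. Thus, for $\tau\le n+1$, the profile $q_\tau=w_\tau/W_\tau$ lies in $\mathcal V$ and $a/8\le w_\tau\le q_\tau$.

Write $\lambda\eta\langle v,c_\tau\rangle=f_\tau(v)=f^+_\tau(v)-f^-_\tau(v)$, where

$$f_\tau^+(v)=\lambda\eta\kappa\sum_k\frac{v_kp_{\tau,k}}{w_{\tau,k}},\qquad f_\tau^-(v)=\lambda\eta\theta\langle v,b_\tau\rangle.$$

**Lemma A.1.** The following hold on every run.

(a) $\sigma_k\le5$, $\ a_k\ge\theta^2/26$, and $\langle a,\sigma\rangle\le\rho$.

(b) Every $v\in\mathrm{conv}\,\mathcal V_P$ satisfies $\sum_{k\in\mathcal K_P}(v_k-a_k)^2/a_k\le D$ and $\langle v,\sigma\rangle\le\langle a^P,\sigma\rangle+R\rho$. Hence $\langle u,\sigma\rangle\le(2R+1)\rho$ for all $u\in\mathcal V$.

(c) $w_{\tau+1}\le2w_\tau$.

(d) $f_\tau^\pm(v)\in[0,1/4]$ for every expert $v$.

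*Proof.* (a) Since $G\ge-2$, (2) gives $\sigma_k\le\rho+2\le5$. Hence $1/a_k=1+\sigma_k^2/\theta^2\le26/\theta^2$. Averaging (2) over $a$ gives $\langle a,\sigma\rangle\le\rho$.

(b) By convexity it suffices to consider experts, and the expert $a^P$ is trivial. We have $\alpha_k\sigma_k\le R\rho$. For the expert attached to action $k$, the first sum equals $\alpha_k^2h(a_k)^2\le D$, and $\langle v,\sigma\rangle\le\langle a^P,\sigma\rangle+\alpha_k\sigma_k$.

(c) The $k$th coordinate of every expert is at most $a_k+\alpha_k(1-a_k)$. Therefore

$$p_{\tau,k}/a_k\le1+\alpha_k\sigma_k^2/\theta^2\le1+15R/\theta^2\le16R/\theta^2.$$

By (4), $\eta p_{\tau,k}/w_{\tau,k}\le128R\eta/\theta^2\le1$.

(d) By (b), $\sum_kv_k^2/a_k\le1+D$ on $\mathrm{conv}\,\mathcal V_P$. Cauchy–Schwarz and (4) give

$$f_\tau^+(v)\le8\lambda\eta\kappa(1+D)=\kappa^2(1+1/D)/8\le1/4.$$

For $k\in\mathcal L$ we have $\theta/\sqrt{a_k}\le\sqrt2\,\sigma_k$, so $\theta b_{\tau,k}\le4\sigma_k$. Hence

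$$f_\tau^-(v)\le4\lambda\eta(R+1)\rho=384(R+1)L\eta\le1/4.\qquad\square$$

**Proof of Lemma 4.4.** Let $\chi_\tau^P=\sum_{k\in\mathcal K_P}p_{\tau,k}^2/w_{\tau,k}$ and $\chi_\tau=\chi^1_\tau+\chi^2_\tau$. Let $\mathbb E_\tau$ denote expectation given the history before round $\tau$.

*Step 1: moments.* For a row expert $v$,

$$\mu_\tau(v):=\mathbb E_\tau X_\tau(v)=\lambda\eta\,(v-a^1)^\top A\,p_\tau^2,$$

where $p^2_\tau$ is the column block. By Lemma A.1(b),

$$\mathbb E_\tau X_\tau(v)^2\le\lambda^2\eta^2\sum_i\frac{(v_i-a_i)^2}{q_{\tau,i}}\sum_j\frac{p_{\tau,j}^2}{q_{\tau,j}}\le8D\lambda^2\eta^2\chi_\tau^2=\frac{\lambda\eta\kappa\chi_\tau^2}{8}=:V_\tau.$$

The quantity $\lambda\eta\kappa\chi_\tau^2$ is the $\pi_\tau$-average of $f_\tau^+$ over the column experts. Hence $\mu_\tau(v)^2\le V_\tau\le1/32$.

For every real $x$ we have $e^{\mathrm{clip}(x)}\le1+x+x^2$. This is standard on $[-1,1]$, and outside that interval it follows from $e\le3$ and $e^{-1}\le3/4$. Consequently,

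$$\mathbb E_\tau e^{\pm\mathrm{clip}(X_\tau(v))}\le e^{\pm\mu_\tau(v)+V_\tau}.\tag{5}$$

*Step 2: exponential weights.* Let

$$Z_\tau=\sum_{v\in\mathcal V_1}\pi_\tau(v)\,e^{-\mathrm{clip}(X_\tau(v))-f_\tau(v)}.$$

We have $|\mu_\tau+f_\tau|\le1$ and $(\mu_\tau+f_\tau)^2\le2V_\tau+\frac12(f_\tau^++f_\tau^-)$. So (5) gives

$$\log\mathbb E_\tau Z_\tau\le3V_\tau-\langle\pi_\tau,\mu_\tau+f_\tau\rangle+\tfrac12\langle\pi_\tau,f_\tau^++f_\tau^-\rangle.$$

By Ville's inequality, a nonnegative supermartingale started at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$. Thus, with probability at least $1-(d+2)e^{-L}$, for all $m$ and all $v\in\mathcal V_1$,

$$\sum_{\tau\le m}\log Z_\tau\le L+\sum_{\tau\le m}\log\mathbb E_\tau Z_\tau,\qquad\sum_{\tau\le m}\mathrm{clip}(X_\tau(v))\le L+\sum_{\tau\le m}\big(\mu_\tau(v)+V_\tau\big).$$

Since $\pi_{m+1}(v)\le1$, we also have

$$\sum_{\tau\le m}\log Z_\tau\ge-\log(d+1)-\sum_{\tau\le m}\big(\mathrm{clip}(X_\tau(v))+f_\tau(v)\big).$$

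Combining these inequalities yields

$$\sum_{\tau\le m}\big[\langle\pi_\tau,\mu_\tau+f_\tau\rangle-(\mu_\tau+f_\tau)(v)\big]\le3L+\sum_{\tau\le m}\big[4V_\tau+\tfrac12\langle\pi_\tau,f_\tau^++f_\tau^-\rangle\big].$$

The left side is affine in $v$, so the bound extends to $\mathrm{conv}\,\mathcal V_1$. The same argument applies to the column player. Adding the two bounds and dividing by $\lambda$, we get for all $u\in\mathcal V$

$$\eta\sum_{\tau\le m}\big[G(p_\tau,u)+\kappa\chi_\tau-\theta\langle p_\tau,b_\tau\rangle-\langle u,c_\tau\rangle\big]\le\frac\rho{16}+\eta\sum_{\tau\le m}\Big[\kappa\chi_\tau+\frac\theta2\langle p_\tau,b_\tau\rangle\Big].$$

The terms $\kappa\chi_\tau$ cancel, leaving

$$\eta\sum_{\tau\le m}\big[G(p_\tau,u)+\theta\langle u,b_\tau\rangle\big]\le\frac\rho{16}+\kappa\sum_ku_k\sum_{\tau\le m}\frac{\eta p_{\tau,k}}{w_{\tau,k}}+\frac{3\theta}2\sum_{k\in\mathcal L}\sum_{\tau\le m}\frac{\eta p_{\tau,k}}{\sqrt{w_{\tau,k}}}.\tag{6}$$

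*Step 3: telescoping.* Recall that $\eta p_\tau=w_{\tau+1}-w_\tau\le w_\tau$. It follows that

$$\sum_{\tau\le m}\frac{\eta p_{\tau,k}}{w_{\tau,k}}\le2\log\frac8{a_k},\qquad\sum_{\tau\le m}\frac{\eta p_{\tau,k}}{\sqrt{w_{\tau,k}}}\le(1+\sqrt2)\sqrt{w_{m+1,k}}.$$

The last term of (6) is therefore at most $4\theta\Sigma_m$.

For the middle term, the inequality $1+\sigma_k/\theta\le(1+\rho/\theta)(1+\sigma_k/\rho)$ gives

$$\log(1/a_k)\le2\log(1+\sigma_k/\theta)\le2\Lambda+2\sigma_k/\rho.$$

Hence $2\log(8/a_k)\le\Lambda(9+4\sigma_k/\rho)$. By Lemma A.1(b) and (4), the middle term is at most $\kappa\Lambda(18+4(2R+1))\le\rho/16$. $\square$

**Proof of Lemma 4.3.** Work on the event of Lemma 4.4. Fix $m$, and write

$$\bar p=\eta\sum_{\tau\le m}p_\tau,\qquad\bar b=\eta\sum_{\tau\le m}b_\tau,\qquad E=\rho/8+4\theta\Sigma_m.$$

*Step 1: a bound on $E$.* By Cauchy–Schwarz and Lemma A.1,

$$(\theta\Sigma_m)^2\le\sum_{k\in\mathcal L}\frac{\theta w_{m+1,k}}{\sqrt{a_k}}\ \sum_{k\in\mathcal L}\theta\sqrt{a_k}\le2\langle w_{m+1},\sigma\rangle\langle a,\sigma\rangle\le2(2R+1)\rho^2.$$

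So $\theta\Sigma_m\le142\rho$, and $E+\rho\le570\rho\le R\rho/8$.

*Step 2: pure deviations.* Fix $(i,j)$ and define $\alpha$ by $1/\alpha=1+(\sigma_i+\sigma_j)/(R\rho)$. Since $\alpha\le\min\{\alpha_i,\alpha_j\}$, the profile $u=(1-\alpha)a+\alpha e_{ij}$ lies in $\mathcal V$. Skew-symmetry and (2) give $G(\bar p,a)=-G(a,\bar p)\ge-\rho$. Applying Lemma 4.4 to $u$ and dividing by $\alpha$,

$$G(\bar p,e_{ij})+\theta(\bar b_i+\bar b_j)\le E+\Big(\frac1\alpha-1\Big)(E+\rho)\le E+\frac{\sigma_i+\sigma_j}8.$$

By (2), $G(a/8,e_{ij})\le(\rho-\sigma_i-\sigma_j)/8$. Adding the two inequalities and using $w_{m+1}=a/8+\bar p$,

$$G(w_{m+1},e_{ij})+\theta(\bar b_i+\bar b_j)\le\rho/4+4\theta\Sigma_m.\tag{7}$$

The right side is at most $R\rho/8$, and $W_{m+1}\ge1/8$. Hence $\mathrm{DGap}(q_{m+1})\le R\rho$.

*Step 3: the new certificate.* Take $m=n$, so that $w_{n+1}=a'\ge a/8$.

If $k\in\mathcal L$, then $1-a'_k\ge(1-a_k)/8\ge1/16$. Therefore $\Sigma_n\le4\mathcal H(a')$. Also, since $w_\tau$ is nondecreasing,

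$$\bar b_k\ge\frac7{8\sqrt{a'_k}}\ge\frac{h(a'_k)}{\sqrt2}.$$

If $k\notin\mathcal L$, then $a'_k\ge1/16$, so $h(a'_k)\le16\sqrt{a'_k(1-a'_k)}$.

Together, these give $(h(a'_i)+h(a'_j))/\sqrt2\le\bar b_i+\bar b_j+16\mathcal H(a')$. Substituting in (7),

$$G(a',e_{ij})+\frac\theta{\sqrt2}\big(h(a'_i)+h(a'_j)\big)\le\frac\rho4+32\theta\mathcal H(a').\qquad\square$$

## Appendix B. Omitted Proofs for the Upper Bounds

### B.1 Confidence sets

Let $N_{t,kl}$ count the plays of entry $(k,l)$ in the first $t$ rounds. Let $\hat A_{t,kl}$ be their average payoff, or zero if there are none. For matrices $U$ and $B$, put

$$\|U\|_{t,B}^2=\sum_{k,l}\frac{N_{t,kl}}t(1-B_{kl}^2)U_{kl}^2.$$

Consider the following constraints on $B\in[-1,1]^{d\times d}$:

$$N_{t,kl}(\hat A_{t,kl}-B_{kl})^2\le2\log(16d^2N_{t,kl}^2/\delta)\qquad\text{whenever }N_{t,kl}\ge1,\tag{8}$$

$$\sum_{k,l}\frac{N_{t,kl}}tU_{kl}(\hat A_{t,kl}-B_{kl})\le\beta_t\big(\|U\|_{t,B}+\gamma_t\|U\|_\infty\big)\qquad\text{for all }U,\text{ if }t\ge T_1.\tag{9}$$

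The set $\mathcal A_t$ consists of the matrices that satisfy both constraints at all times up to $t$. If it is empty, the algorithm uses the whole cube instead.

**Lemma B.1.** There are a time $T_1$ and a sequence $\gamma_t\to0$, depending only on $(d,\delta)$, such that under any algorithm, $A$ satisfies (8) and (9) for all $t$ with probability at least $1-\delta/2$.

*Proof.* Apply the Azuma–Hoeffding inequality to the successive samples of each entry. Constraint (8) then fails with probability at most $d^2\sum_N2\delta/(16d^2N^2)\le\delta/4$.

For (9) we use a standard peeling argument. Fix $\gamma\in(0,1]$ and a matrix $U$ with $\|U\|_\infty\le1$, and let

$$M_t(U)=\sum_{\tau\le t}U_{i_\tau j_\tau}(r_\tau-A_{i_\tau j_\tau}).$$

Reveal each action pair before its payoff. Then $M_t(U)$ is a martingale with increments at most $2$. Its predictable variation $\langle M\rangle_t$ is at most $t\|U\|_{t,A}^2$, because a variable in $[-1,1]$ with mean $\mu$ has variance at most $1-\mu^2$. Freedman's (1975) inequality gives

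$$\Pr\big(\exists t:\ M_t\ge x,\ \langle M\rangle_t\le V\big)\le\exp\Big(-\frac{x^2}{2V+4x/3}\Big).$$

Let $u_m=(1+\gamma)^m$, with $m$ large. Suppose that for some $t\in[u_m,u_{m+1})$,

$$M_t(U)>t\beta_t\big(\|U\|_{t,A}+3\gamma\big).\tag{10}$$

Let $v\in[\gamma,2]$ be the least multiple of $\gamma$ exceeding $\|U\|_{t,A}$. Then

$$M_t(U)\ge(1+\gamma)\,v\sqrt{2u_m\log\log u_m},\qquad\langle M\rangle_t\le(1+\gamma)u_mv^2.$$

There are at most $2/\gamma$ values of $v$, so this has probability at most $m^{-(1+\gamma)+o(1)}$. The $o(1)$ depends only on $\gamma$, and the bound is summable in $m$.

Take a finite $(\gamma/d^2)$-net of $\{\|U\|_\infty\le1\}$ that contains the matrix units and their negatives. After a sufficiently large deterministic time, (10) occurs for no net point, except with a probability as small as we like. In that case $|M_t|\le4t\beta_t$ on each matrix unit. Rounding an arbitrary $U$ to the net then gives

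$$M_t(U)\le t\beta_t\big(\|U\|_{t,A}+8\gamma\big)\qquad\text{whenever }\|U\|_\infty\le1.$$

For $\gamma=1/N$, choose such a time $T_N$ with failure probability at most $\delta2^{-N-2}$, arranging that $16\le T_1<T_2<\cdots$. Set $\gamma_t=8/N$ on $[T_N,T_{N+1})$. By homogeneity, (9) holds for all $t$ with probability at least $1-\delta/4$. $\square$

### B.2 The finite-time bound

**Proof of Theorem 4.1.** We have $32\theta_s\mathcal H\le\sqrt2$, so $\rho_s\le3$ for all $s$. The initial triple is a certificate because $2+2\theta_1\sqrt{d-1}\le3$.

Let $\mathcal E$ be the event that the conclusion of Lemma B.1 holds and that every call to Refine started from a valid certificate satisfies Lemma 4.3. Then

$$\Pr(\mathcal E)\ge1-\frac\delta2-\sum_s\frac\delta{4s^2}\ge1-\delta.$$

On $\mathcal E$, induction shows that every $(a^{(s)},\theta_s,\rho_s)$ is a certificate for $A$.

In a Refine epoch, the played gaps are at most $R\rho_s$. In a shortcut epoch, $a^{(s+1)}$ has coordinates at least $\theta_s^2/52$ by Lemma A.1(a), so it is feasible for the minimization. The confidence sets are nested and contain $A$, so the played gaps are at most $\rho_{s+1}$. In both cases,

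$$\mathrm{DGap}(z_t)\le\max\{R\rho_s,\rho_{s+1}\}\qquad\text{for }t\text{ in epoch }s.\tag{11}$$

Fix $\varepsilon\in(0,2]$, and put

$$H=\mathcal H_A(\varepsilon),\qquad\xi_s=\theta_sH/\varepsilon,\qquad\psi_s=\xi_s+\xi_s^2.$$

Since $\mathrm{DGap}(a^{(s+1)})\le\rho_{s+1}$, Lemma 2.1(a) gives $\mathcal H(a^{(s+1)})\le H(1+\sqrt{\rho_{s+1}/\varepsilon})$. By the AM–GM inequality,

$$\rho_{s+1}\le\frac{\rho_s}4+32\xi_s\varepsilon+32\xi_s\sqrt{\varepsilon\rho_{s+1}}\le\frac{\rho_s}4+32\xi_s\varepsilon+\frac{\rho_{s+1}}4+1024\xi_s^2\varepsilon.$$

Thus $\rho_{s+1}\le\rho_s/3+1366\,\psi_s\varepsilon$. Moreover $\psi_s\le2\psi_{s+1}$, and Lemma 2.1(a) gives $\psi_1\varepsilon\ge\theta_1^2d=1/2048$. Induction now yields

$$\rho_s\le10^4\,\psi_s\,\varepsilon\qquad\text{for all }s.\tag{12}$$

Suppose that round $t$ lies in epoch $s$ and $\mathrm{DGap}(z_t)>\varepsilon$. By (11) and (12), $\xi_s\ge c$ for a universal constant $c>0$. For $s'\le s$ we therefore have

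$$\xi_{s'}\ge c\,2^{(s-s')/2},\qquad\theta_{s'}^{-2}=\frac{H^2}{\varepsilon^2\xi_{s'}^2},\qquad\frac{\rho_{s'}}{\theta_{s'}}\le10^4H(1+\xi_{s'}).$$

It follows that

$$t\le\sum_{s'\le s}n_{s'}=O\Bigg(\frac{L_sH^2}{\varepsilon^2}\sum_{s'\le s}\frac{\log(e+H)+\xi_{s'}}{\xi_{s'}^2}\Bigg)=O\Big(\frac{L_sH^2\log(e+H)}{\varepsilon^2}\Big).$$

Finally, $n_{s'}\ge2^{s'}$ implies $s\le1+\log_2t$, so $L_s=O(\ell_t)$. This is the contrapositive of the claim. $\square$

**Proof of Corollary 4.2.** Let $\Gamma=\sum_{k\notin\mathcal S}1/g_k$. If $\mathrm{DGap}(z)\le\varepsilon$, then $\sum_kg_kz_k=G(z,z^*)\le\varepsilon$.

The set $\mathcal S$ contains an action $o_P$ of each player $P$, and $\sqrt{1-z_{o_P}}\le\sum_{k\in\mathcal K_P\setminus\{o_P\}}\sqrt{z_k}$. By Cauchy–Schwarz,

$$\mathcal H(z)\le2\sum_{k\ne o_1,o_2}\sqrt{z_k}\le2\sqrt{2(|\mathcal S|-2)}+2\sqrt{\varepsilon\Gamma}.$$

Hence $\mathcal H_A(\varepsilon)^2\le16(|\mathcal S|-2)+8\varepsilon\Gamma$. Also $\log(e+\mathcal H_A(\varepsilon))=O(\log d)$. Apply Theorem 4.1 with $\varepsilon$ equal to a large constant times the stated bound. If this value exceeds $2$, the claim is trivial. $\square$

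### B.3 The asymptotic bound

**Proof of Theorem 4.5.** Work on $\mathcal E$, discarding null sets. Implied constants may depend on $A$, $d$ and $\delta$.

If $z^*$ is pure, strict complementarity and Corollary 4.2 give $\mathrm{DGap}(z_t)=o(\beta_t)$. So assume that $\mathcal H(z^*)>0$.

*Step 1: scales and counts.* The recursion for $\rho_s$ gives

$$\frac{\rho_{s+1}}{\theta_{s+1}}\le\frac{\sqrt2}4\cdot\frac{\rho_s}{\theta_s}+64\sqrt{2d}.$$

Thus $\rho_s/\theta_s$ is bounded, and $n_s=\Theta(2^s\log s)$. Let $t_s=n_1+\dots+n_{s-1}$. For $t_s\le t<t_{s+1}$ we have $\log\log t=\log s+O(1)$, and hence $\theta_s=\Theta(\beta_t)$. Since $t\ge n_{s-1}\ge10^{10}\log(s)/\theta_s^2$, we also have $\beta_t\le\theta_s$ for large $s$.

By (11) and uniqueness of the equilibrium, $z_t\to z^*$. The martingale strong law then gives $N_{t,kl}/t\to x_k^*y_l^*$.

Every profile played in epoch $s$ has coordinates at least $\theta_s^2/250$; for Refine, this follows from $q_\tau\ge a/8$ and Lemma A.1(a). Since $n_s\theta_s^2\ge1$, the series $\sum_tx_{t,k}y_{t,l}$ diverges whenever $k\in I$ or $l\in J$. By the conditional Borel–Cantelli lemma, $N_{t,kl}\to\infty$ for those entries. So (8) gives

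$$\sup_{B\in\mathcal A_t}|B_{kl}-A_{kl}|\to0\qquad\text{if }k\in I\text{ or }l\in J.\tag{13}$$

*Step 2: a comparison profile.* Let $\phi$ attain the minimum in (1). For $t_s\le t<t_{s+1}$ and $\vartheta\in\{0,\theta_{s+1}\}$, define margins

$$m_k=\beta_t\phi_k+\vartheta h(z_k^*)\qquad(k\in I\cup J).$$

Let $z^\circ=(x^\circ,y^\circ)$ be an equilibrium of the $I\times J$ game with entries $\hat A_{t,ij}-m_i+m_j$. Its equilibrium condition reads

$$G_{\hat A_t}(z^\circ,e_{ij})+m_i+m_j\le\langle z^\circ,m\rangle\qquad\text{on }I\times J.\tag{14}$$

The restriction of $A$ to $I\times J$ has $z^*$ as its only equilibrium. Indeed, $G(z^*,e_{ij})=-g_i-g_j<0$ outside $I\times J$, so a small step from $z^*$ toward a second equilibrium of the restriction would give a second equilibrium of $A$. The shifted empirical games converge to this restriction, so $z^\circ\to z^*$.

Fix $(i,j)\in I\times J$. Define $U$ to be zero outside $I\times J$, and on $I\times J$ set

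$$U_{kl}=-\frac t{N_{t,kl}}\big(x_k^\circ\mathbf 1\{l=j\}-y_l^\circ\mathbf 1\{k=i\}\big).$$

Then $U\to-\Xi^{ij}$ on $I\times J$. By (13), $\|U\|_{t,B}\to\omega_{ij}$ uniformly over $B\in\mathcal A_t$. For this $U$, constraint (9) says that

$$G_B(z^\circ,e_{ij})-G_{\hat A_t}(z^\circ,e_{ij})\le\beta_t(\omega_{ij}+o(1)).$$

Combine this with (14) and $\phi_i+\phi_j\ge\omega_{ij}$. Uniformly over $B\in\mathcal A_t$,

$$G_B(z^\circ,e_{ij})+\vartheta\big(h(z_i^*)+h(z_j^*)\big)\le\beta_t\mathcal C(A)+\vartheta\mathcal H(z^*)+o(\beta_t).$$

For $(i,j)\notin I\times J$, (13) gives $G_B(z^\circ,e_{ij})\to-g_i-g_j<0$, again uniformly.

Let $\tilde z$ be the mixture of $z^\circ$ and the uniform profile, with weight $t^{-3/4}$ on the latter. Mixing changes each $G_B$ by $o(\beta_t)$. On the support, $h(\tilde z_k)\to h(z_k^*)$. Off the support, $\vartheta h(\tilde z_k)=O(\beta_tt^{3/8})\to0$. Therefore

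$$\max_{B\in\mathcal A_t}\max_{i,j}\Big[G_B(\tilde z,e_{ij})+\vartheta\big(h(\tilde z_i)+h(\tilde z_j)\big)\Big]\le\beta_t\mathcal C(A)+\vartheta\mathcal H(z^*)+o(\beta_t).\tag{15}$$

*Step 3: conclusion.* First take $t=t_s$ and $\vartheta=\theta_{s+1}$. Since $\mathcal C(A)\le\mathcal H(z^*)$, the right side of (15) is at most $\theta_s(2\mathcal H(z^*)+o(1))$. For large $s$ this is below $32\theta_s\mathcal H(\tilde z)$. So every sufficiently late epoch takes the shortcut.

Now take $\vartheta=0$. For large $t$, the profile $\tilde z$ is feasible for the shortcut's minimization, because $t^{-3/4}/d\ge\theta_s^2/250$. Since $A\in\mathcal A_t$,

$$\mathrm{DGap}_A(z_{t+1})\le\max_{B\in\mathcal A_t}\mathrm{DGap}_B(\tilde z)\le(\mathcal C(A)+o(1))\,\beta_t.$$

As $\beta_{t+1}/\beta_t\to1$, the theorem follows. $\square$

## Appendix C. Omitted Proof of the Lower Bound

The proof combines a change of measure across geometric time scales, in the tradition of Farrell (1964), with averaging over the parameter, as in Le Cam's (1953) treatment of superefficiency.

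**Proof of Theorem 4.6.** A *run* $\zeta$ consists of the algorithm's random seed and all observations. The played profiles are functions of the run. Define the finite measure

$$\mathbb M(dA,d\zeta)=dA\;\Pr\nolimits_A(d\zeta),\qquad A\in(-1,1)^{d\times d}.$$

Suppose that the theorem fails. Then, on a set of positive $\mathbb M$-measure, the equilibrium is unique and $\limsup_t\mathrm{DGap}_A(z_t)/\beta_t<\mathcal C(A)$.

*Step 1: a fixed family of perturbations.* For a matrix $S$, put

$$\|S\|_A^2=\sum_{k,l}\frac{x_k^*y_l^*S_{kl}^2}{1-A_{kl}^2}.$$

For $(i,j)\in I\times J$ we have $G_S(z^*,e_{ij})=\sum_{k,l}x_k^*y_l^*\Xi^{ij}_{kl}S_{kl}$. By Cauchy–Schwarz and its equality case,

$$\omega_{ij}=\sup\{G_S(z^*,e_{ij}):\ \|S\|_A<1,\ S\text{ rational}\}.$$

So each pair $(A,\zeta)$ in the set above admits rationals $0<c_1<c_2$, an integer $T\ge16$ and rational matrices $(S^{ij})_{i,j}$ such that:

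1. $\|A\|_\infty\le1-1/T$, and $\mathrm{DGap}_A(z_t)\le c_1\beta_t$ for all $t\ge T$;
2. $\|S^{ij}\|_A<1$ for all $i,j$;
3. $\sum_{i,j}\nu_{ij}G_{S^{ij}}(z^*,e_{ij})>c_2$ for some $\nu$ with marginals $x^*$ and $y^*$.

There are countably many choices of $(c_1,c_2,T,(S^{ij}))$. We fix one that works on a set $E$ with $\mathbb M(E)>0$. On $E$, we have $z_t\to z^*$.

Let $t_m=Q^m$ and $\epsilon_m=\beta_{t_m}$. Since $\epsilon_m/\epsilon_{m-1}\to Q^{-1/2}$, we can choose integers $Q$ and $m_0$ such that $t_{m_0}\ge T$ and

$$2\epsilon_m\max_{i,j}\|S^{ij}\|_\infty\le(c_2-c_1)\,\epsilon_{m-1}\qquad\text{for all }m>m_0.\tag{16}$$

Let $F_m$ be the set of pairs $(A,\zeta)$ for which $m$ is the first index $m'\ge m_0$ with $\mathrm{DGap}_A(z_{t_{m'}})>c_2\epsilon_{m'}$. These sets are disjoint, so $\sum_m\mathbb M(F_m)<\infty$. We will contradict this.

*Step 2: some perturbed game first fails at index $m$.* Put $A^{ij}_m=A+\epsilon_mS^{ij}$. For large $m$, this matrix lies in $(-1,1)^{d\times d}$ whenever $\|A\|_\infty\le1-1/T$.

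Let $(A,\zeta)\in E$. By property 1, (16) and the Lipschitz bound,

$$\mathrm{DGap}_{A_m^{ij}}(z_{t_{m'}})\le c_2\epsilon_{m'}\qquad\text{for }m_0\le m'<m\text{ and all }i,j.$$

Every profile $z=(x,y)$ satisfies $\sum_{i,j}\nu_{ij}G_A(z,e_{ij})=x^\top Ay^*-x^{*\top}Ay\ge0$. Hence, by property 3, for all large $m$,

$$\max_{i,j}\mathrm{DGap}_{A_m^{ij}}(z_{t_m})\ge\sum_{i,j}\nu_{ij}G_{A^{ij}_m}(z_{t_m},e_{ij})\ge\epsilon_m\sum_{i,j}\nu_{ij}G_{S^{ij}}(z_{t_m},e_{ij})>c_2\epsilon_m.$$

Thus, for each point of $E$ and all large $m$, some $(i,j)$ has $(A_m^{ij},\zeta)\in F_m$.

*Step 3: the likelihood ratio.* The log-likelihood ratio of $A$ against $A_m^{ij}$ over the first $t_m$ rounds is

$$Y_m^{ij}=\sum_{t\le t_m}\log\frac{1+r_tA_{i_tj_t}}{1+r_t(A_m^{ij})_{i_tj_t}}.$$

Uniformly over $\|A\|_\infty\le1-1/T$, each summand is $O(\epsilon_m)$. By Taylor expansion, its conditional mean under $\Pr_A$ is

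$$\frac{\epsilon_m^2}2\sum_{k,l}\frac{x_{t,k}\,y_{t,l}\,(S_{kl}^{ij})^2}{1-A_{kl}^2}+O(\epsilon_m^3).$$

We have $t_m\epsilon_m^2/2=\log m+O(1)$. So on $E$, the conditional means sum to $(\|S^{ij}\|_A^2+o(1))\log m$. The remaining martingale has second moment $O(\log m)$. By Chebyshev's inequality,

$$Y_m^{ij}/\log m\to\|S^{ij}\|_A^2<1\qquad\text{in measure on }E.$$

*Step 4: change of measure.* Define

$$E_m^{ij}=\big\{(A,\zeta):\ \|A\|_\infty\le1-1/T,\ \ (A_m^{ij},\zeta)\in F_m,\ \ Y_m^{ij}\le\log m\big\}.$$

Steps 2 and 3 show that $\mathbb M(\bigcup_{i,j}E_m^{ij})\ge\mathbb M(E)/2$ for large $m$.

For fixed $A$, membership in $E_m^{ij}$ depends only on the seed and the first $t_m$ rounds. Therefore

$$\Pr\nolimits_A\big((A,\zeta)\in E_m^{ij}\big)\le m\,\Pr\nolimits_{A_m^{ij}}\big((A_m^{ij},\zeta)\in F_m\big).$$

The map $A\mapsto A_m^{ij}$ is a translation, so integrating over $A$ gives $\mathbb M(E_m^{ij})\le m\,\mathbb M(F_m)$. Hence

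$$\mathbb M(F_m)\ge\frac{\mathbb M(E)}{2d^2m}\qquad\text{for all large }m,$$

which contradicts $\sum_m\mathbb M(F_m)<\infty$. $\square$

## Appendix D. Omitted Details for Section 2

**Proof of Lemma 2.1.** (a) By Cauchy–Schwarz, each block contributes at most $\sqrt{d-1}$ to $\mathcal H$, with equality at the uniform distribution.

Let $z^*$ be an equilibrium, let $c\in(0,1]$, and put $z'=cz+(1-c)z^*$. Convexity gives $\mathrm{DGap}(z')\le c\,\mathrm{DGap}(z)$. Concavity of $v(1-v)$ gives $z'_k(1-z'_k)\ge c\,z_k(1-z_k)$. Hence

$$\mathcal H_A(c\varepsilon)\ge\sqrt c\,\mathcal H_A(\varepsilon),$$

which is the monotonicity claim. Since $\mathcal H_A(2)=2\sqrt{d-1}$, it follows that $\mathcal H_A(\varepsilon)^2\ge2\varepsilon(d-1)\ge\varepsilon d$.

(b) Generic uniqueness is classical, and we include a short proof. The value is Lipschitz in $A$, so it is differentiable almost everywhere by Rademacher's theorem. Every equilibrium satisfies, for all vectors $c$,

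$$\mathrm{val}(A+\mathbf 1c^\top)\ge\mathrm{val}(A)+\langle c,y^*\rangle,\qquad\mathrm{val}(A+c\mathbf 1^\top)\le\mathrm{val}(A)+\langle c,x^*\rangle.$$

At a point of differentiability, these inequalities determine $x^*$ and $y^*$.

Next, a direct calculation gives

$$\sum_{k,l}x_k^*y_l^*(\Xi_{kl}^{ij})^2=\frac1{x_i^*}+\frac1{y_j^*}-2=h(x_i^*)^2+h(y_j^*)^2=:\bar\omega_{ij}^2.$$

Hence $\sqrt{1-\|A\|_\infty^2}\;\bar\omega_{ij}\le\omega_{ij}\le\bar\omega_{ij}$. Under any admissible $\nu$, the mean of $h(x_i^*)+h(y_j^*)$ is $\mathcal H(z^*)$, and the mean of $\bar\omega_{ij}^2$ is $|I|+|J|-2$. The stated bounds follow from Jensen's inequality and $(u+v)/\sqrt2\le\sqrt{u^2+v^2}\le u+v$ for $u,v\ge0$.

In particular, $\mathcal C\le\sqrt{2(d-1)}$. For the reverse direction, take a small $c>0$. The game $c\,\mathrm{Id}$ has the uniform profile as its only equilibrium. So throughout a small enough neighborhood of this game, all equilibria are nearly uniform and all $\omega_{ij}$ are close to $\sqrt{2(d-1)}$. Letting $c\to0$ identifies the essential supremum. $\square$
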